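# A Short Proof of the Smale–Yao Bound for Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the probabilistic bound of Smale and Yao for the stochastic gradient method in Reproducing Kernel Hilbert Spaces (RKHS) and general Hilbert spaces. Their main analytic estimate is replaced by one induction, which starts at the first step, has no cases, and yields a smaller constant. We also correct two slips in the original statements and show that both corrections are necessary.

## 1 Introduction

Suppose that independent examples $(x_t,y_t)$ with common law $\rho$ arrive one at a time, and that after each of them a learner takes a stochastic gradient step towards the minimizer $f_\lambda^*$ of

$$\int (f(x)-y)^2\,d\rho+\lambda\|f\|_K^2,\qquad \lambda>0,$$

over an RKHS. This is an instance of the procedure of [Robbins and Monro 1951]. For step sizes proportional to $t^{-\theta}$, the main theorem of [Smale and Yao 2004] bounds the distance to $f_\lambda^*$ at every time $t$, with explicit dependence on $\lambda$. For later developments see [Yao 2010; Tarrès and Yao 2014].

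The difficulty of the theorem lies in the scalar recursion

$$\Psi_1=0,\qquad \Psi_{t+1}=(1-\alpha t^{-\theta})^2\,\Psi_t+t^{-2\theta}, \tag{1}$$

where $\alpha\in(0,1]$ may be very small. The earlier treatments known to us either unroll such a recursion and cut the sum in two, or use an induction that works only after a waiting time. We multiply (1) by the weight $(t+T)^\theta$. For a suitable $T$, one of the two factors $1-\alpha t^{-\theta}$ cancels the growth of the weight at every $t\ge1$, and the other keeps the weighted sequence bounded. The shift $T$ enters only the analysis, so the algorithm is unchanged. This argument is our contribution. The reduction to (1) is known, and we follow [Jain et al. 2017] for it.

The theorems of Smale and Yao cannot be proved exactly as printed. The exponent in their initial error has a spurious factor 2, and the sum in their Theorem B lacks its last term. We prove the theorems with the best possible coefficient in that exponent and with the term restored. The sample error bound of their Theorem A needs no correction, and we improve it.

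Section 2 states Theorem A, for an RKHS. Section 3 states Theorem B, for a general Hilbert space, and deduces Theorem A. Section 4 contains the main proofs, and Section 5 compares them with earlier ones. Section 6 gives the counterexamples to the printed statements. Appendix A checks that our constant is smaller than the original one.

### 1.1 Notation

Throughout, $X\subseteq\mathbb R^n$ is closed, $\rho$ is a probability measure on $Z=X\times\mathbb R$, and $z_t=(x_t,y_t)$, $t\ge1$, are independent with law $\rho$. The regression function $f_\rho(x)=\mathbb E[y\mid x]$ is assumed bounded. Hilbert spaces are real. We fix

$$\theta\in(1/2,1),\qquad p=\frac{\theta}{1-\theta}>1,\qquad D_\theta=\frac52+\frac1{4\theta-2}.$$

Results of Smale and Yao are quoted from the version dated October 25, 2004.

## 2 The Bound for Online Learning in RKHS

Let $K$ be a Mercer kernel on $X$ with $C_K^2=\sup_xK(x,x)<\infty$, and let $\mathscr H_K$ be its RKHS. With $K_x=K(x,\cdot)$ we have $f(x)=\langle f,K_x\rangle_K$, so $|f(x)|\le C_K\|f\|_K$. Given $\lambda>0$ and $f_1\in\mathscr H_K$, the algorithm is

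$$f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big). \tag{2}$$

Write $L_Kf=\mathbb E[f(x)K_x]$. The target, the variance and the inverse condition number are

$$f_\lambda^*=(L_K+\lambda I)^{-1}L_Kf_\rho,\qquad \sigma^2=\mathbb E\big\|(f_\lambda^*(x)-y)K_x+\lambda f_\lambda^*\big\|_K^2,\qquad \alpha=\frac{\lambda}{\lambda+C_K^2}.$$

We assume $\sigma^2<\infty$, since the theorem is vacuous otherwise.

**Theorem A.** *Let $\gamma_t=1/((\lambda+C_K^2)t^\theta)$. For every $t\ge2$,*

$$\|f_t-f_\lambda^*\|_K\le\mathscr E_{init}(t)+\mathscr E_{samp}(t),$$

*where*

$$\mathscr E_{init}(t)\le e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}\|f_1-f_\lambda^*\|_K$$

*and, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathscr E_{samp}^2(t)\le\frac{D_\theta\,\sigma^2}{\delta(\lambda+C_K^2)^2}\left(\frac1\alpha\right)^{\frac{\theta}{1-\theta}}\left(\frac1t\right)^\theta .$$

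*Remark 2.1.* In place of $D_\theta$, Smale and Yao have

$$C_\theta=4+\frac{2}{2\theta-1}\left(\frac{\theta}{e(2-2^\theta)}\right)^{\frac\theta{1-\theta}}.$$

Lemma A.1 shows that $D_\theta\le C_\theta-3/2$, so their sample error bound follows. As $\theta\to1$ we have $D_\theta\to3$, while $C_\theta\to\infty$. At $\theta=0.95$, for example, $D_\theta<3.1$ and $C_\theta>10^{13}$.

*Remark 2.2.* The printed bound on $\mathscr E_{init}$ has $2\alpha$ in the exponent, and this is repeated in [Roy and Saminger-Platz 2025]. That is the correct rate for $\mathscr E_{init}^2$. For $\mathscr E_{init}$ itself, the computation in the proof of [Lemma A.2(1), Smale and Yao 2004] gives $\alpha$, and Example 6.1 rules out $c\alpha$ for every $c>1$.

## 3 The Bound for Stochastic Gradients in Hilbert Spaces

Let $W$ be a Hilbert space, $A(z)$ a random bounded symmetric operator on $W$, and $B(z)$ a random vector in $W$. With $A_t=A(z_t)$, $B_t=B(z_t)$ and $w_1\in W$, consider

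$$w_{t+1}=w_t-\gamma_t(A_tw_t+B_t). \tag{3}$$

**Finiteness Condition.**

1. $\mu_{\min}I\le A(z)\le\mu_{\max}I$ almost surely, where $0<\mu_{\min}\le\mu_{\max}<\infty$.
2. $\mathbb E\|B(z)\|^2<\infty$.

The second item is weaker than the original assumption that $B$ is bounded. Set

$$w^*=-(\mathbb EA)^{-1}\mathbb EB,\qquad \sigma^2=\mathbb E\|Aw^*+B\|^2,\qquad \alpha=\mu_{\min}/\mu_{\max}.$$

**Theorem B.** *Under the Finiteness Condition, let $\gamma_t=1/(\mu_{\max}t^\theta)$ and define $\Psi_t$ by (1). For every $t\ge2$,*

$$\|w_t-w^*\|\le\mathscr E_{init}(t)+\mathscr E_{samp}(t),$$

*where almost surely*

$$\mathscr E_{init}(t)\le e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}\|w_1-w^*\|$$

*and, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathscr E_{samp}^2(t)\le\frac{\sigma^2}{\mu_{\max}^2\,\delta}\,\Psi_t.$$

*Remark 3.1.* Explicitly, $\Psi_t=\sum_{k=1}^{t-1}k^{-2\theta}\prod_{i=k+1}^{t-1}(1-\alpha i^{-\theta})^2$. The printed quantity $\psi_\theta(t,\alpha)$ is this sum without the term $k=t-1$. Example 6.2 shows that the term is needed.

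The next statement replaces the Main Analytic Estimate of Smale and Yao.

**Proposition 3.2.** *For all $\alpha\in(0,1]$ and $t\ge1$,*

$$\Psi_t\le D_\theta\,\alpha^{-p}\,t^{-\theta}.$$

Both results are proved in Section 4. We first deduce Theorem A from them.

*Proof.* **(Theorem A.)** Take $W=\mathscr H_K$, $A(z)f=f(x)K_x+\lambda f$ and $B(z)=-yK_x$, so that (3) is (2). Since

$$\langle A(z)f,g\rangle_K=f(x)g(x)+\lambda\langle f,g\rangle_K,$$

the operator $A(z)$ is symmetric and $\lambda I\le A(z)\le(\lambda+C_K^2)I$. The vector $B$ is square integrable, because $Af_\lambda^*+B$ is square integrable and $Af_\lambda^*$ is bounded. Finally, $\mathbb EA=L_K+\lambda I$ and $\mathbb EB=-L_Kf_\rho$, so $w^*=f_\lambda^*$. Apply Theorem B with $\mu_{\min}=\lambda$ and $\mu_{\max}=\lambda+C_K^2$, and then Proposition 3.2. □

## 4 Proofs of Theorem B and Proposition 3.2

In this section $q_t=1-\alpha t^{-\theta}\in[0,1)$.

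*Proof.* **(Theorem B.)** Put $M_t=I-\gamma_tA_t$ and $Y_t=A_tw^*+B_t$. Both are functions of $z_t$ alone. We have $\mathbb EY_t=0$ and $\mathbb E\|Y_t\|^2=\sigma^2$. Almost surely $0\le M_t\le q_tI$, so $\|M_t\|\le q_t$.

Equation (3) reads $w_{t+1}-w^*=M_t(w_t-w^*)-\gamma_tY_t$. Hence $w_t-w^*=u_t+v_t$, where

$$u_1=w_1-w^*,\quad u_{t+1}=M_tu_t,\qquad\qquad v_1=0,\quad v_{t+1}=M_tv_t-\gamma_tY_t.$$

Let $\mathscr E_{init}(t)=\|u_t\|$ and $\mathscr E_{samp}(t)=\|v_t\|$. The bound on the initial error follows from

$$\prod_{k<t}q_k\le\exp\Big(-\alpha\sum_{k<t}k^{-\theta}\Big)\le\exp\Big(-\alpha\int_1^ts^{-\theta}ds\Big)=e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}.$$

The vector $v_t$ is square integrable and independent of $z_t$. Thus $\mathbb Ev_{t+1}=(\mathbb EM_t)\,\mathbb Ev_t$, and $\mathbb Ev_t=0$ for all $t$. Consequently $\mathbb E[\langle M_tv_t,Y_t\rangle\mid z_t]=\langle M_t\,\mathbb Ev_t,Y_t\rangle=0$, and

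$$\mathbb E\|v_{t+1}\|^2=\mathbb E\|M_tv_t\|^2+\gamma_t^2\sigma^2\le q_t^2\,\mathbb E\|v_t\|^2+\frac{\sigma^2}{\mu_{\max}^2}\,t^{-2\theta}.$$

Comparison with (1) gives $\mathbb E\|v_t\|^2\le\sigma^2\Psi_t/\mu_{\max}^2$, and Markov's inequality finishes the proof. □

*Proof.* **(Proposition 3.2.)** Define $T>0$ by $T^{1-\theta}=\theta/\alpha$, and let $h_t=(t+T)^\theta$. By Bernoulli's inequality and $t+T\ge\max(t,T)\ge t^\theta T^{1-\theta}$,

$$\frac{h_{t+1}}{h_t}\le1+\frac{\theta}{t+T}\le1+\alpha t^{-\theta},\qquad\text{whence}\qquad q_th_{t+1}\le h_t. \tag{4}$$

Also $h_{t+1}\le t^\theta+1+T^\theta\le2t^\theta+T^\theta$. Multiplying (1) by $h_{t+1}$ therefore gives

$$h_{t+1}\Psi_{t+1}\le q_t\,h_t\Psi_t+2t^{-\theta}+T^\theta t^{-2\theta}.$$

Since $q_t\cdot\frac2\alpha+2t^{-\theta}=\frac2\alpha$ and $0\le q_t\le1$, induction from $\Psi_1=0$ yields

$$h_t\Psi_t\le\frac2\alpha+T^\theta\sum_{k<t}k^{-2\theta}. \tag{5}$$

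It remains to read off the constant. The sum is at most $1+\frac1{2\theta-1}$. As $p>1$, we have $\alpha^{-1}\le\alpha^{-p}$ and $T^\theta=(1+1/p)^{-p}\alpha^{-p}\le\frac12\alpha^{-p}$. So the right side of (5) is at most $D_\theta\alpha^{-p}$, while $h_t\ge t^\theta$. □

## 5 Comparison with Earlier Proofs

**The reduction to (1).** The splitting into $u_t$ and $v_t$ is that of Smale and Yao. They expand $v_t$ as a sum of operator products and remove the cross terms of a double sum. The shorter route, using $\mathbb Ev_t=0$ one step at a time, appears for constant step sizes in [Section 3.1, Jain et al. 2017]. We claim no novelty for this part.

**Unrolling and cutting.** To bound their sum, Smale and Yao replace its products by exponentials and cut it at $t/2$. One half is compared with an integral, which is evaluated by a change of variables. The other half is exponentially small and is converted to a power of $t$ by maximizing $x^ae^{-cx}$. Similar cuts are used in [Bach and Moulines 2011; Godichon-Baggioni, Werge, and Wintenberger 2021]. The proof of Proposition 3.2 needs none of these steps.

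**Induction after a waiting time.** The other standard method goes back to [Chung 1954]. For (1), it tries to propagate $\Psi_t\le Ct^{-\theta}$. Whatever $C$ is, the inductive step fails as long as $q_t^2t^{-\theta}>(t+1)^{-\theta}$, and for small $\alpha$ this is a long initial stretch. Accordingly, [Proposition 28, Gadat, Panloup, and Saadane 2016] bounds the sum only for large $t$. Other analyses put an offset into the step size, which changes the algorithm; see for example [Tarrès and Yao 2014; Chen and Maguluri 2026].

The closest and simplest earlier argument we know is [Lemma 2.4(a), Jiang, Li, Milzarek, and Qiu 2024]. Applied to (1) through $q_t^2\le q_t$, it requires the recursion to start after time $(\theta/\alpha)^{1/(1-\theta)}$, which is exactly our $T$. To reach Theorem A from that lemma, one must bound the initial stretch separately, restart the recursion, and compare an exponential remainder with $t^{-\theta}$. Inequality (4) holds from $t=1$, so these three steps disappear.

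**Weights.** Multiplying a recursion by a polynomial weight is a familiar device for step sizes of order $1/t$ [Lacoste-Julien, Schmidt, and Bach 2012]. Shifted weights occur in [Stich 2019], where the step sizes carry the same shift. We have not seen the shift placed in the weight alone to obtain a bound such as (5), valid at all times.

*Remark 5.1.* The initial stretch really determines the power of $\alpha$, so a bound for large $t$ alone does not contain the theorem. Let $\alpha\le(1-\theta)/2$, $N=((1-\theta)/(2\alpha))^{1/(1-\theta)}$ and $t=\lfloor N\rfloor+1$. Then $\alpha\sum_{i=2}^{t-1}i^{-\theta}\le1/2$, so $\prod_{i=2}^{t-1}q_i\ge1/2$. The term $k=1$ in Remark 3.1 gives $\Psi_t\ge1/4$, and therefore

$$t^\theta\Psi_t\ge\frac14\left(\frac{1-\theta}{2}\right)^p\alpha^{-p}.$$

Thus the exponent $p$ in Proposition 3.2 cannot be lowered.

## 6 Two Counterexamples

**Example 6.1.** *(The exponent of the initial error.)* Fix $\lambda>0$ and $c>1$. We show that Theorem A is false with $c\alpha$ in the exponent, whatever the constant in the sample error and however the two errors are defined.

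Let $X=[0,1]$ and $K(x,x')=xx'$, so that $C_K=1$ and $\mathscr H_K$ is one-dimensional. Choose $a\in(0,1)$ with $a^2<(c-1)\lambda$, let $\rho$ be the point mass at $(a,1)$, and start from $f_1=0$. Then $\sigma=0$, $f_\lambda^*(x)=ax/(a^2+\lambda)$, and almost surely

$$\|f_t-f_\lambda^*\|_K=\|f_\lambda^*\|_K\prod_{k<t}(1-\kappa k^{-\theta}),\qquad \kappa=\frac{a^2+\lambda}{1+\lambda}<\min(1,c\alpha).$$

Since $\sigma=0$, the proposed theorem would bound the product by $e^{\frac{c\alpha}{1-\theta}(1-t^{1-\theta})}$. But $\sum k^{-2\theta}<\infty$, so the logarithm of the product is $-\kappa t^{1-\theta}/(1-\theta)+O(1)$. The proposed bound therefore fails for all large $t$. The case $c=2$ is the printed statement, and the same example applies to Theorem B.

**Example 6.2.** *(The last term of the sum.)* Let $W=\mathbb R$, $A\equiv1$ and $\mu_{\min}=\mu_{\max}=1$. Let $B=\pm1$ with equal probabilities, and start from $w_1=w^*=0$. Then $|w_2-w^*|=1$. The initial error bound is zero and the printed sum $\psi_\theta(2,\alpha)$ is empty, so the printed Theorem B would force $w_2=w^*$ with positive probability. With the last term restored, $\Psi_2=1=\mathbb E|w_2-w^*|^2$.

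## Appendix A: Comparison of the Constants

This lemma serves only to compare Theorem A with the original statement.

**Lemma A.1.** *For $\theta\in(1/2,1)$, we have $C_\theta\ge D_\theta+3/2$.*

*Proof.* Let $\ell=\ln4$. Two applications of $e^s\ge1+s$ give

$$2^\theta=2e^{-(1-\theta)\ln 2}\ge2-(1-\theta)\ell\qquad\text{and}\qquad e^{\ell/p-1}\ge\ell/p.$$

Hence

$$\left(\frac{\theta}{e(2-2^\theta)}\right)^p\ge\left(\frac{p}{e\ell}\right)^p\ge e^{-\ell}=\frac14,$$

and $C_\theta\ge4+\frac1{4\theta-2}=D_\theta+\frac32$. □

## References

Bach, F. and E. Moulines (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *Advances in Neural Information Processing Systems 24*, 451–459.

Chen, Z. and S. T. Maguluri (2026). Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309.

Chung, K. L. (1954). On a stochastic approximation method. *The Annals of Mathematical Statistics 25*(3), 463–483.

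Gadat, S., F. Panloup, and S. Saadane (2016). Stochastic heavy ball. arXiv:1609.04228.

Godichon-Baggioni, A., N. Werge, and O. Wintenberger (2021). Non-asymptotic analysis of stochastic approximation algorithms for streaming data. arXiv:2109.07117.

Jain, P., S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, and A. Sidford (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430.

Jiang, L., X. Li, A. Milzarek, and J. Qiu (2024). A generalized version of Chung's lemma and its applications. arXiv:2406.05637.

Lacoste-Julien, S., M. Schmidt, and F. Bach (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Robbins, H. and S. Monro (1951). A stochastic approximation method. *The Annals of Mathematical Statistics 22*(3), 400–407.

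Roy, P. and S. Saminger-Platz (2025). Gradient descent algorithm in Hilbert spaces under stationary Markov chains with $\phi$- and $\beta$-mixing. arXiv:2502.03551.

Smale, S. and Y. Yao (2004). Online learning algorithms. Manuscript of October 25, 2004. Journal version: *Foundations of Computational Mathematics 6*(2), 145–170, 2006.

Stich, S. U. (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

Tarrès, P. and Y. Yao (2014). Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. *IEEE Transactions on Information Theory 60*(9), 5716–5735.

Yao, Y. (2010). On complexity issues of online learning algorithms. *IEEE Transactions on Information Theory 56*(12), 6470–6481.
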